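\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\I}{\mathcal I}
\newcommand{\Sc}{\mathcal S}
\newcommand{\gale}{\trianglerighteq^G}

\title{College Admissions with Scholarship Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A merit scholarship can worsen a university's class when its rivals stay passive, and \citet{huang2026} shows that only a common merit ranking excludes this in general. We study what happens when rivals respond. One school announces a scholarship. Each rival keeps its admission standard and offers the same scholarship, in merit order, at the lowest cost that preserves its enrollment. Suppose that an equal scholarship never reverses a student's ranking of two schools. Then, for arbitrary merit rankings, an equilibrium exists, and in every equilibrium the class of \emph{every} school is weakly better rank by rank. If students find all schools acceptable, no student is hurt, and a common ranking is exactly the case in which this competition can never improve any class. If utility is also quasi-linear, persistent competition with unbounded awards reaches a matching that is efficient for schools. We then let rivals choose scholarship quotas to defend their cutoffs under unmodified deferred acceptance, in a continuum market with excess applicants, acceptable schools, and rich scores and tastes. This game has a unique pure equilibrium, which strictly improves every school at every interior rank and hurts no student. For small programs and densities bounded above and below, the no-reversal assumption can be dropped. All comparisons concern student merit, gross of scholarship costs.
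\end{abstract}

\section{Introduction}\label{sec:intro}

Universities rarely offer merit scholarships in isolation. In centralized systems such as those of Hungary and Turkey, competing programs list funded and unfunded seats side by side, and a student whom one program attracts is often a student whom another loses. Merit aid is therefore described as an arms race, in which each school spends in order to stand still \citep{mcpherson1998,frank1999}. \citet{huang2026} gives a second reason for concern. Under deferred acceptance, even a school that acts alone may enroll weaker students after introducing a scholarship. A guarantee against this requires all schools to rank students identically, which none of the systems discussed in that paper does.

That result holds the rivals' scholarships fixed. A rival that loses a student can then refill its seat only by admitting someone it had turned away, and this starts the vacancy chain that harms the first school. But the rival could instead offer a scholarship of its own. What happens to the quality of student bodies when schools answer one another?

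We study \emph{defensive} competition. Starting from a stable matching without scholarships, one school, the \emph{initiator}, offers a scholarship to the students above a merit threshold. All schools keep their admission standards. Each rival offers the same scholarship to the top of its own ranking, and pays as few scholarships as it needs to retain its enrollment. We call preferences \emph{neutral} if a student who prefers one school to another without scholarships also prefers it when both come with the scholarship. This holds whenever utility is additively separable in school and money, however much students differ in their need for money.

Our main result is that, with neutral preferences, no school loses from this competition. For arbitrary merit rankings an equilibrium exists (Proposition~\ref{prop:eq}). In every equilibrium, each school's $j$-th best student is at least as good as before, for every $j$ (Theorem~\ref{thm:main}). This covers the rivals, which aim only to keep their seats filled. It also covers the initiator, which never answers the rivals' offers. The reason is that an equal scholarship can draw a student only from below one school's scholarship threshold to above another's. Once enrollments are restored, every school has exchanged students below its threshold for students above it. If all schools are acceptable to all students, a case we call a \emph{covered} market, no student is hurt either.

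We next ask when the gains are strict. In covered markets with neutral preferences, a common ranking is necessary and sufficient for competition to be always futile. For a scholarship large enough to outweigh tastes, some initiative yields a strict gain whenever any reassignment could improve one class without worsening another (Theorem~\ref{thm:strict}). So the one domain on which \citet{huang2026} finds scholarships to be safe is the one domain on which they can create no joint gain. With quasi-linear utility, repeated initiatives improve all classes monotonically. They reach the schools' efficient frontier once every school has put enough money behind every threshold (Theorem~\ref{thm:repeat}).

Finally, we drop the commitment to admission standards and use Huang's mechanism without modification. Schools choose only how many scholarships to award, and rivals defend their admission cutoffs at least cost. We consider a covered continuum market with more students than seats and with rich scores and tastes. This game has a unique pure Nash equilibrium. Under neutrality, the equilibrium hurts no student and \emph{strictly} improves every school at every interior rank. It is also the only way to complete the initiator's quota without harming some school. When densities are bounded above and below and the initiator's quota is small, the same holds for all preferences that favor funded over unfunded admission at a given school (Theorem~\ref{thm:large}). The improvement carries over to large random markets, away from the extreme ranks (Corollary~\ref{cor:sample}).

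Two limits apply throughout. Like \citet{huang2026}, we compare classes by merit and do not net out the cost of scholarships. And our rivals protect their position; we do not analyze rivals that trade merit against money at the margin.

\subsection*{Related Literature}

We take the scholarship choice rule and the rank-by-rank comparison of classes from \citet{huang2026}. \citet{hatfield2016} show that no stable mechanism always rewards a school for becoming more attractive, although stable mechanisms do so approximately in large districts. Both papers change one school while the others stay passive. Our guarantee is exact in finite markets, needs no restriction on rankings, and holds for all schools at once. It obtains because the other schools respond.

\citet{biro2022} study admission under several financial terms. They show that stable allocations that do not award funding by merit can differ substantially from those that do. All of our scholarships are awarded by merit, and it is their number that varies. We use their representation of a school as a funded and an unfunded program. \citet{epple2006} and \citet{kolotilin2026} study colleges that compete in prices when peers matter. The latter show that forgoing personalized prices shifts the value of peer effects from students to schools. In our model seats are rationed by merit, and the gains come from differences between the schools' rankings.

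That all colleges may prefer some matching to every stable one is due to \citet{roth1985}, and \citet{dur2019} design mechanisms for balanced exchange of students among colleges. We show that ordinary merit scholarships carry out such exchanges as an equilibrium outcome. Our existence proof is the monotone adjustment argument of \citet{topkis1979} and \citet{kelso1982}. The continuum model, and the approach to uniqueness and convergence of cutoffs, follow \citet{azevedo2016}. Our comparison lemma adapts their gross-substitutes reasoning, which is also used by \citet{berry2013}. The proofs below are self-contained.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:game} defines scholarship competition. Section~\ref{sec:welfare} contains the welfare results, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Model}\label{sec:model}

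There is a finite set $\I$ of students and a finite set $\Sc$ of at least two schools. School $s$ has capacity $q_s\geq1$, finds every student acceptable, and gives the students distinct merit scores $\pi_s(i)$. The rankings are \emph{common} if all schools order the students in the same way. There is a scholarship level $m>0$. A student can attend $s$ under the \emph{basic contract} $(s,0)$ or the \emph{scholarship contract} $(s,m)$.

Student $i$ has a strict preference $\succ_i$ over these contracts and the outside option $\emptyset$. We always assume \emph{within-school monotonicity}: $(s,m)\succ_i(s,0)$ for every $s$. The following two conditions are imposed only where stated.

\begin{defn}\label{def:neutral}
Preferences are \textbf{neutral} if, for every student $i$ and all schools $s,t$,
\[
(s,0)\succ_i(t,0)\quad\Longleftrightarrow\quad(s,m)\succ_i(t,m).
\]
The market is \textbf{covered} if every student prefers every contract to $\emptyset$.
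\end{defn}

Neutrality places no restriction on whether a student prefers $(t,m)$ to a basic contract at a school she likes better than $t$.

A \emph{matching} $\mu$ gives each student $i$ a contract or the outside option, denoted by $\mu_i$, and assigns at most $q_s$ students to each school $s$. The set $\mu_s$ of these students is the \emph{class} of $s$. An \emph{upper set} at $s$ is a set of the form $\{i:\pi_s(i)\geq w\}$, possibly empty.

\begin{defn}\label{def:gale}
A set of students $A$ \textbf{Gale-dominates} $A'$ at $s$, written $A\gale_sA'$, if $|A\cap U|\geq|A'\cap U|$ for every upper set $U$ at $s$. The domination is \textbf{strict} if also $A\neq A'$. A matching $\mu$ is \textbf{Gale-efficient} if no matching $\nu$ has $\nu_s\gale_s\mu_s$ for all $s$, strictly for some $s$.
\end{defn}

Equivalently, $A\gale_sA'$ if $|A|\geq|A'|$ and the $j$-th best student of $A$ is at least as good as the $j$-th best of $A'$ for each $j\leq|A'|$. This is the order used by \citet{huang2026}.

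The \emph{scholarship choice rule with quota} $k_s\leq q_s$ first selects up to $k_s$ scholarship contracts in order of merit. It then fills the remaining seats in order of merit with basic contracts of students not yet selected. A matching that respects the quotas is \emph{stable} if no student prefers $\emptyset$ to her assignment and no school has a blocking set. A \emph{blocking set} at $s$ is a nonempty set $Z$ of contracts with $s$, each preferred by its student to her assignment, such that $s$ selects all of $Z$ when $Z$ is added to its current contracts. We write DA for student-proposing deferred acceptance \citep{gale1962}.

The \emph{status quo} is a stable matching $\mu$ of the market without scholarships. Let $n_s=|\mu_s|$. The set $Q_s$ of students \emph{qualified} at $s$ is $\I$ if $n_s<q_s$. Otherwise it is the smallest upper set containing $\mu_s$. By stability,
\begin{equation}\label{eq:best}
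\mu_i\text{ is student $i$'s best option in }\{\emptyset\}\cup\{(s,0):i\in Q_s\}.
\end{equation}
Moreover, for every matching $\nu$,
\begin{equation}\label{eq:qual}
\nu_s\gale_s\mu_s\quad\Longrightarrow\quad\nu_s\subseteq Q_s,
\end{equation}
because either $Q_s=\I$ or $|\nu_s\cap Q_s|\geq|\mu_s\cap Q_s|=q_s$.

\section{Scholarship Competition}\label{sec:game}

A \emph{list} for school $s$ is an upper set $B_s\subseteq Q_s$. Given a profile of lists $B=(B_s)_{s\in\Sc}$, school $s$ offers $(s,m)$ to the students in $B_s$ and $(s,0)$ to those in $Q_s\setminus B_s$. It makes no other offers. A student \emph{accepts} her best offer if she prefers it to $\emptyset$. Let $A_s(B)$ be the set of students who accept the offer of $s$.

The \emph{outcome} of $B$ is the result of DA when each student may apply only under the contracts offered to her, and each school holds its $q_s$ best applicants. Thus $A_s(B)$ is the set of first-round applicants to $s$.

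An \emph{initiative} consists of a school $s_0$, the initiator, and a list $B_{s_0}$. The other schools are \emph{rivals}. Given the other lists, a list of rival $t$ is \emph{adequate} if $|A_t(B)|\geq n_t$. Its \emph{cost} is the number $|A_t(B)\cap B_t|$ of scholarships accepted.

\begin{defn}\label{def:eq}
A profile $B$ containing the initiative is an \textbf{equilibrium} if each rival's list has the lowest cost among its adequate lists, given the lists of the other schools.
\end{defn}

In words, rivals want first to retain their enrollment and then to save money. They do not count on students rejected elsewhere, and they pay no attention to which qualified students they enroll.

\begin{prop}\label{prop:eq}
Suppose preferences are neutral. Every initiative has an equilibrium. In every equilibrium $B$,
\[
|A_t(B)|=n_t\ \text{ for each rival }t,\qquad|A_{s_0}(B)|\geq n_{s_0}.
\]
The outcome is stable under the scholarship choice rules whose quotas are the numbers of scholarships awarded in it.
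\end{prop}

An equilibrium can be reached by a simple process. The rivals start with empty lists, and any rival that is short of students extends its list until it is no longer short. The process never requires a larger scholarship than the initiator's, and it never leaves the initiator short.

\section{Welfare Analysis}\label{sec:welfare}

Our main result places no restriction on the schools' rankings or capacities, or on the length of the initiator's list.

\begin{thm}\label{thm:main}
Suppose preferences are neutral, and let $\mu'$ be the outcome of any equilibrium of any initiative. Then
\[
\mu'_s\gale_s\mu_s\qquad\text{for every school }s,
\]
strictly for every school whose class changes. If the market is also covered, then no application is rejected, every school keeps its enrollment, and every student weakly prefers $\mu'$ to $\mu$.
\end{thm}

The rivals' response can turn a scholarship that hurts all schools into one that helps all schools.

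\begin{exmp}\label{ex:main}
Let $q_s=4$ and $q_t=2$. From best to worst, $s$ ranks the students $1,2,3,4,5,6$ and $t$ ranks them $4,6,2,1,3,5$. The market is covered, with neutral preferences
\begin{align*}
1,6:&\quad(t,m)\succ(t,0)\succ(s,m)\succ(s,0),\\
3,5:&\quad(s,m)\succ(s,0)\succ(t,m)\succ(t,0),\\
2:&\quad(t,m)\succ(s,m)\succ(t,0)\succ(s,0),\\
4:&\quad(s,m)\succ(t,m)\succ(s,0)\succ(t,0).
\end{align*}
Without scholarships, the unique stable matching has $\mu_s=\{1,3,4,5\}$ and $\mu_t=\{6,2\}$.

Suppose $s$ introduces two scholarships, $t$ offers none, and DA is run with the scholarship choice rule. Student $2$ moves to $s$, and $t$ fills her seat with student $1$. The classes are $\{2,3,4,5\}$ and $\{6,1\}$, so both schools are strictly worse off.

Now let $s$ announce the list $\{1,2\}$ and let $t$ respond. Its cheapest adequate list is $\{4\}$. The classes are $\{1,2,3,5\}$ and $\{4,6\}$. School $s$ again pays two scholarships, and both schools are strictly better off than in the status quo.
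\end{exmp}

Neutrality cannot simply be dropped from Theorem~\ref{thm:main}.

\begin{exmp}\label{ex:neutral}
Let $q_s=2$ and $q_t=1$, and let both schools rank the students $1,2,3$. Students $2$ and $3$ have the preferences of Example~\ref{ex:main}. Student $1$ has the non-neutral preference $(t,m)\succ(s,m)\succ(s,0)\succ(t,0)\succ\emptyset$. The status quo is $\mu_s=\{1,3\}$ and $\mu_t=\{2\}$. If $s$ announces $\{1,2\}$, then $t$ answers with $\{1\}$, and $s$ is left with $\{2,3\}$.
\end{exmp}

\subsection{Common Priority Ranking}

Theorem~\ref{thm:main} would say little if equilibria only paid students to stay where they are. The next result identifies when that is all they can do.

\begin{thm}\label{thm:strict}
Consider covered markets with neutral preferences.
\begin{enumerate}
\item Fix $\I$, $\Sc$, and $(\pi_s)_{s\in\Sc}$. The rankings are common if and only if, for all capacities, preferences, status quos, and initiatives, every equilibrium leaves all classes unchanged.
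\item Suppose every student prefers every scholarship contract to every basic contract. Then the status quo fails to be Gale-efficient if and only if there is an initiative all of whose equilibria strictly improve some class.
\end{enumerate}
\end{thm}

Part 1 is the counterpart of Theorem 2 in \citet{huang2026}. With a common ranking, an unanswered scholarship is safe, but an answered one leaves every class as it was, as the arms-race view predicts. With different rankings, an unanswered scholarship can backfire, but an answered one cannot, and it may benefit several schools. Part 2 says that a single, sufficiently attractive scholarship level produces a joint gain whenever one is feasible.

\subsection{Repeated Competition}

Let the market be covered, and let student $i$ obtain utility $v_{is}+b$ from attending $s$ with award $b$. Ties are broken by a fixed order of the schools. Write $V=\max_{i,s,t}(v_{is}-v_{it})$.

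Awards start at zero. In each \emph{round}, some school adds an amount $d>0$ to the awards of the students on a list. The rivals play an equilibrium in which they add the same amount on lists of their own. The sets $Q_s$ stay fixed, while the initiator, its list, and the amount may change between rounds. Each school's awards remain weakly increasing in merit. A multi-level scholarship schedule of one school can be introduced as several rounds with that school as initiator.

For a matching $\nu$, let $R(\nu)$ be the sum, over matched students, of their positions in the ranking of their own school, where position $1$ is the best.

\begin{thm}\label{thm:repeat}
In a covered market with quasi-linear utility, every round has an equilibrium, and every equilibrium weakly improves every class and every student's assignment. Suppose that, for every school $s$ and nonempty list $U$ of $s$, the rounds with initiative $(s,U)$ have had amounts totaling at least $\sigma>0$. Then the current matching $\mu'$ satisfies
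\[
R(\mu')-R(\nu)\leq\frac{|\I|\,V}{\sigma}
\]
for every matching $\nu$ with $\nu_s\gale_s\mu'_s$ for all $s$. In particular, $\mu'$ is Gale-efficient if $\sigma>|\I|V$.
\end{thm}

The order of the initiatives and the selection among equilibria do not matter for this conclusion, and no school has to look for a trading cycle. The awards needed for full efficiency may, however, be large.

\subsection{Deferred Acceptance in Large Markets}\label{sec:large}

So far schools have posted merit thresholds and kept their admission standards. The outcome is stable for the induced quotas, but in a finite market it need not be the stable matching that DA selects for those quotas. We now let schools choose quotas only, and let the mechanism determine all thresholds.

A \emph{large market} has a unit mass of students and capacities $q_s>0$ with $\sum_sq_s<1$. A student has a score vector $x\in[0,1]^{\Sc}$ and a within-school monotonic preference, and the market is covered. For each preference order, the scores of the students with that order have a density. Let $f$ be the sum of these densities. For $s\neq t$, let $f_{st}$ be their sum over the orders with
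\[
(t,m)\succ(s,0)\succ(t,0).
\]
These are the students whom a scholarship can move from $s$ to $t$. The market is \emph{rich} if every $f_{st}$ is positive almost everywhere on $[0,1]^{\Sc}$. For example, this holds if scores have a positive density, utility is $v_{is}+b$, and $(v_{is})_s$ has a positive density given the scores. The scholarship may then be arbitrarily small and the scores arbitrarily highly correlated.

We call the $2|\Sc|$ contracts \emph{programs}. A \emph{threshold vector} $z=(p,y)$ has $0\leq p_s\leq y_s\leq1$. It assigns the admission cutoff $p_s$ to program $(s,0)$ and the scholarship threshold $y_s$ to $(s,m)$. A student can \emph{afford} a program if her score at its school reaches its threshold, and she takes her best affordable program. The vector $z$ \emph{clears} the quotas $k\in\prod_s[0,q_s]$ if, for each $s$, mass $k_s$ takes $(s,m)$ and mass $q_s-k_s$ takes $(s,0)$. This is the cutoff description of a stable matching \citep{azevedo2016}.

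In a rich market each $k$ has a unique clearing vector $z(k)=(p(k),y(k))$, by Lemma~\ref{lem:clear}. The proof of Corollary~\ref{cor:sample} shows that it describes the limit of DA with the scholarship choice rule. The status quo is $k=0$, with cutoffs $P=p(0)$. Let $N_s^k(w)$ be the mass of students who attend $s$ under $z(k)$ and have $x_s>w$. Gale domination of the status quo now means $N^k_s\geq N^0_s$ everywhere.

In the \emph{quota game}, the initiator's quota is fixed at $\kappa\in(0,q_{s_0})$. Each rival $t$ chooses $k_t\in[0,q_t]$. It first minimizes the fall in its admission cutoff, $\max\{P_t-p_t(k),0\}$, and subject to that it minimizes $k_t$.

\begin{thm}\label{thm:large}
Consider a rich large market and an initiator $s_0$.
\begin{enumerate}
\item For every $\kappa\in(0,q_{s_0})$, the quota game has a unique pure Nash equilibrium $k$.
\item Suppose preferences are neutral. Then $p(k)=P$, every student is weakly better off than in the status quo, and
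\[
N_s^k(w)>N_s^0(w)\qquad\text{for every school $s$ and every }w\in(P_s,1).
\]
Moreover, $k$ is the only quota profile that gives $s_0$ the quota $\kappa$ and under which every class Gale-dominates the status quo.
\item Do not assume neutrality, but suppose that $f$ is bounded and each $f_{st}$ is bounded away from zero. Then there are $\bar\kappa,\theta>0$ such that all conclusions of part 2 hold whenever $\kappa<\bar\kappa$. In addition, writing $y=y(k)$, every school has $N^k_s(y_s)-N^0_s(y_s)\geq\theta k_s$.
\end{enumerate}
\end{thm}

Each rival looks only at its last admitted student. Yet in equilibrium its last student is unchanged and every interior rank is strictly better. Part 2 also answers a design question. A public sponsor that funds $\kappa$ scholarships at one school has exactly one way to fund the same scholarship at the others so that no school loses.

Part 3 uses only ordinal preferences, so it allows the scholarship to differ in value across schools. Its last inequality shows that the gain is of the same order as the number of scholarships.

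\begin{cor}\label{cor:sample}
Let $k$ be the equilibrium in part 2 or part 3 of Theorem~\ref{thm:large}, and fix $\delta>0$. Draw $n$ students independently from the large market, and give school $s$ capacity $\lfloor nq_s\rfloor$. Run DA with the scholarship choice rule, once with quotas $\lfloor nk_s\rfloor$ and once without scholarships. Almost surely, for all large $n$, every school $s$ has a strictly better $j$-th best student with scholarships for every $j\in[\delta n,(q_s-\delta)n]$.
\end{cor}

These quotas depend only on the population distribution. They can be fixed before students report, in which case the mechanism is strategy-proof \citep[Proposition 3]{huang2026}.

\section{Conclusion}\label{sec:conclusion}

Whether a merit scholarship improves a student body depends on how the other schools react. If they refill their seats by lowering standards, it can backfire. If they keep their standards and refill with the same scholarship, then under neutral preferences it cannot, and no rival loses either. The differences between rankings that make an unanswered scholarship risky are also the source of the gains from an answered one. In rich large markets these gains are strict at every interior rank of every school.

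We have not shown that the gains are worth their cost to the schools, and our results do not cover rivals that weigh merit against money at the margin. Finding when such rivals also end up with better classes is a natural next question.

\newpage
\begin{appendices}
\section{Omitted Proofs}\label{sec:proofs}

The lemmas cited in Section~\ref{sec:mainproofs} are stated and proved in Section~\ref{sec:lemmas}.

\subsection{Main Results}\label{sec:mainproofs}

\subsubsection*{Proof of Proposition~\ref{prop:eq}}
\begin{proof}
\emph{Existence.} By Lemma~\ref{lem:offers}(c), the list $Q_t$ is adequate for rival $t$ whatever the other lists are. Let $\beta_t(B_{-t})$ be its shortest adequate list. Lengthening a list can only add scholarship recipients, so $\beta_t(B_{-t})$ has the lowest cost among adequate lists. By Lemma~\ref{lem:offers}(d), $\beta_t$ is nondecreasing in the other lists. Start with empty lists for all rivals and repeatedly replace each $B_t$ by $\beta_t(B_{-t})$. By induction the lists never shrink, so they reach a fixed point. This fixed point is an equilibrium.

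\medskip\noindent
\emph{Acceptances.} Let $B$ be any equilibrium, and suppose $|A_t(B)|>n_t$ for a rival $t$. With the empty list, $t$ has at most $n_t$ acceptances by Lemma~\ref{lem:offers}(b). Shortening the list by one student removes at most one acceptance. Hence some shorter list has exactly $n_t$ acceptances. That list drops at least one scholarship recipient and adds none, so it is cheaper, a contradiction. Thus $|A_t(B)|=n_t$ for all rivals. By Lemma~\ref{lem:offers}(a), $\sum_s|A_s(B)|\geq\sum_sn_s$. Therefore $|A_{s_0}(B)|\geq n_{s_0}$.

\medskip\noindent
\emph{Stability.} Let $\mu'$ be the outcome, and let $k_s$ be the number of scholarship holders at $s$. No student prefers $\emptyset$ to her assignment. Since $s$ has at least $n_s$ first-round applicants, $|\mu'_s|\geq n_s$. Consider a contract with $s$ that student $i$ prefers to $\mu'_i$. There are two cases.

If $i\notin Q_s$, or if $s$ rejected $i$, then $\mu'_s$ has $q_s$ members and all of them outrank $i$. Otherwise $i$ weakly prefers $\mu'_i$ to her offer from $s$. The contract must then be $(s,m)$ with $i\notin B_s$, and all $k_s$ scholarship holders outrank $i$.

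So every such scholarship contract ranks below the $k_s$ current ones, and every such basic contract ranks below a full class. When any set of these contracts is added, the scholarship choice rule still selects exactly the current contracts. Hence there is no blocking set.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Fix an equilibrium $B$ and a school $s$, and write $A_s=A_s(B)$. Call the students in $A_s\setminus\mu_s$ \emph{entrants} and those in $\mu_s\setminus A_s$ \emph{leavers}. By Lemma~\ref{lem:offers}(b) and (c), all entrants are in $B_s$ and no leaver is. By Proposition~\ref{prop:eq}, there are at least as many entrants as leavers.

Let $U$ be an upper set at $s$. Upper sets are nested, so $U\subseteq B_s$ or $U\supseteq B_s$. In the first case $U$ contains no leaver, and in the second it contains every entrant. In both cases $|A_s\cap U|\geq|\mu_s\cap U|$.

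Let $E_s\supseteq A_s$ be the set of all students who apply to $s$ during DA. The class $\mu'_s$ consists of the best $\min\{q_s,|E_s|\}$ of them. Therefore
\[
|\mu'_s\cap U|=\min\{q_s,|E_s\cap U|\}\geq\min\{q_s,|A_s\cap U|\}\geq|\mu_s\cap U|.
\]
This proves $\mu'_s\gale_s\mu_s$, which is strict by definition if the class changes.

Suppose the market is covered. A student with an offer is qualified somewhere, so she is matched under $\mu$ by \eqref{eq:best}. Hence $\sum_s|A_s|\leq\sum_sn_s$, and Proposition~\ref{prop:eq} gives $|A_s|=n_s\leq q_s$ for every $s$. Thus DA ends in its first round with $\mu'_s=A_s$. Each student receives her best option, which is at least as good as $\mu_i$ by Lemma~\ref{lem:offers}(a).
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:strict}}
\begin{proof}
\emph{Part 1.} Suppose the rankings are common, and let $\mu'$ be an equilibrium outcome. By Theorem~\ref{thm:main} and its proof, $\mu$ and $\mu'$ match the same students. Every upper set $U$ is an upper set at all schools, and
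\[
\sum_s|\mu'_s\cap U|=\sum_s|\mu_s\cap U|.
\]
Each term on the left is at least the corresponding term on the right, so the terms are equal. As this holds for all $U$, every class is unchanged.

Conversely, suppose $s$ ranks $i$ above $j$ while $t$ ranks $j$ above $i$. Let $q_s=|\I|-1$, and let all other capacities be one. Give $i$ and $j$ the preferences
\begin{align*}
i:&\quad(t,m)\succ(s,m)\succ(t,0)\succ(s,0),\\
j:&\quad(s,m)\succ(t,m)\succ(s,0)\succ(t,0),
\end{align*}
and give all other students $(s,m)\succ(s,0)\succ(t,m)\succ(t,0)$. Every student ranks the remaining schools next, one school at a time with the scholarship contract first, and ranks $\emptyset$ last. These preferences are neutral.

The matching with $\mu_t=\{i\}$ and $\mu_s=\I\setminus\{i\}$ gives everyone her favorite basic contract, so it is stable. Both $i$ and $j$ are qualified at both $s$ and $t$. Let $s$ announce the list whose lowest member is $i$. This list excludes $j$. Only $i$ and $j$ can accept an offer from $t$, and each does so exactly when she is on its list. The cheapest adequate lists of $t$ therefore contain $j$ but not $i$. In every equilibrium $i$ and $j$ exchange schools, and both $s$ and $t$ strictly improve.

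\medskip\noindent
\emph{Part 2.} If an equilibrium strictly improves some class, then $\mu$ is not Gale-efficient by Theorem~\ref{thm:main}. Conversely, suppose $\nu_t\gale_t\mu_t$ for all $t$, strictly at $s$. Choose an upper set $U$ at $s$ with $|\nu_s\cap U|>|\mu_s\cap U|$. By \eqref{eq:qual}, we may take $U\subseteq Q_s$.

Let $B$ be any equilibrium of the initiative $(s,U)$, with outcome $\mu'$. Every student on some list accepts a scholarship, and no application is rejected. Hence
\[
\sum_t|\mu'_t\cap B_t|=\Bigl|\bigcup_tB_t\Bigr|\geq\sum_t|\nu_t\cap B_t|>\sum_t|\mu_t\cap B_t|.
\]
So some class changes, and it strictly improves by Theorem~\ref{thm:main}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:repeat}}
\begin{proof}
Let $b_s(i)$ be the current award of $s$ for $i\in Q_s$. In a round with amount $d$, regard attendance at $s$ with award $b_s(i)$ as the basic contract, and attendance with $b_s(i)+d$ as the scholarship contract. Preferences over these contracts are within-school monotonic and neutral.

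Lemma~\ref{lem:offers}, the first two parts of the proof of Proposition~\ref{prop:eq}, and the proof of Theorem~\ref{thm:main} use the status quo only through its feasibility and property \eqref{eq:best}. After each round, enrollments are unchanged and every student holds her best offer. So both properties hold again, and the first claim follows by induction.

Now suppose $\nu_s\gale_s\mu'_s$ for all $s$. Then $\nu_s\gale_s\mu_s$, so $\nu_s\subseteq Q_s$ by \eqref{eq:qual}. Every student matched under $\nu$ is thus qualified somewhere, and hence matched under $\mu'$. Since $|\nu_s|\geq|\mu'_s|$ for all $s$, the two matchings have the same matched students and the same class sizes.

Write $b_s(i)=\sum_Ud_{s,U}\mathbf 1[i\in U]$, where $U$ ranges over the nonempty lists of $s$ and $d_{s,U}$ is the total amount that $s$ has added on $U$. By assumption $d_{s,U}\geq\sigma$. Every matched student weakly prefers her current assignment to the current offer of her school under $\nu$. Summing these inequalities gives
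\[
\sum_s\sum_Ud_{s,U}\bigl(|\nu_s\cap U|-|\mu'_s\cap U|\bigr)\leq|\I|\,V.
\]
Every difference in parentheses is nonnegative. The student in position $r\leq|Q_s|$ at $s$ belongs to $|Q_s|-r+1$ lists, and class sizes agree. So these differences add up to $R(\mu')-R(\nu)$, and the bound follows. If $\sigma>|\I|V$, the differences are nonnegative integers with sum less than one. Then $\nu$ and $\mu'$ have the same classes.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:large}}
\begin{proof}
\emph{Step 1: Existence.} By Lemmas~\ref{lem:clear} and~\ref{lem:own}, a rival's cutoff is continuous and strictly increasing in its own quota. Its best response is therefore $0$ if this gives $p_t\geq P_t$, and it is $q_t$ if this gives $p_t\leq P_t$. Otherwise it is the unique quota at which $p_t=P_t$. So a profile is a Nash equilibrium exactly when every rival satisfies
\begin{equation}\label{eq:nash}
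p_t>P_t\ \Rightarrow\ k_t=0,\qquad p_t<P_t\ \Rightarrow\ k_t=q_t.
\end{equation}
These are the fixed points of the continuous map that sends each rival's quota to the projection of $k_t+P_t-p_t(k)$ onto $[0,q_t]$. A fixed point exists by Brouwer's theorem.

\medskip\noindent
\emph{Step 2: Uniqueness.} We show that \eqref{eq:nash} has only one solution for each $\kappa\in[0,q_{s_0})$. By Lemma~\ref{lem:clear}(a), at any solution the pair $(p_t,y_t)$ of a rival lies in
\[
\{(w,w):w\leq P_t\}\ \cup\ \{(P_t,w):w\geq P_t\}\ \cup\ \{(w,1):w\geq P_t\}.
\]
This set is totally ordered coordinatewise.

Suppose two solutions have threshold vectors $z\neq z'$. Label them so that $L=\{a:z'_a<z_a\}$ is nonempty. Let $L^*$ consist of $L$ and both programs of every rival that has a program in $L$. By the total order, $z'_a\leq z_a$ for all $a\in L^*$. Either $L$ contains a basic program, or $L^*$ omits $(s_0,0)$, for which $p_{s_0}<y_{s_0}$ because $\kappa<q_{s_0}$. By Lemma~\ref{lem:compare}, strictly more students take a program in $L^*$ at $z'$ than at $z$.

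But $L^*$ consists of whole rival schools and programs of the initiator, so it has the same capacity in both solutions. This is a contradiction. Thus $z=z'$, the quotas coincide, and part 1 follows.

\medskip\noindent
\emph{Step 3: Cutoffs do not move.} Let $z=(p,y)$ be the equilibrium thresholds, and let
\[
H=\{s:p_s>P_s\},\qquad T=\{s:p_s<P_s\}.
\]
By Lemma~\ref{lem:clear}(b), these sets are both empty or both nonempty. Suppose they are both nonempty.

We first show that $s_0\in H$. If not, \eqref{eq:nash} implies that no school in $H$ awards scholarships. In passing from $z$ to the status quo vector $(P,\mathbf 1)$, the thresholds that fall are exactly those of the basic programs of $H$. By Lemma~\ref{lem:compare}, the demand for these programs strictly rises. But it equals $\sum_{s\in H}q_s$ at both vectors, a contradiction. So $s_0\in H$. It follows that $T$ consists of rivals, and by \eqref{eq:nash} each $t\in T$ has $k_t=q_t$ and $y_t=p_t<P_t$.

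Suppose preferences are neutral. A student who attends $t\in T$ in the status quo can now afford $(t,m)$. If she attends another school $r$, then $(r,m)\succ(t,m)$, and so $(r,0)\succ(t,0)$. She could not afford $r$ before, so $r\in T$. Hence all students who attended $T$ still do. In addition, a positive mass of previously unmatched students attends $T$: those with $x_t\in(p_t,P_t)$ for a given $t\in T$ and $x_r<\min\{p_r,P_r\}$ for all $r\neq t$. This exceeds the capacity of $T$, a contradiction. Therefore $p=P$.

Without neutrality, let $\kappa\to0$. By continuity of the map in Step 1, every limit point of the equilibrium quotas solves \eqref{eq:nash} for $\kappa=0$. By Step 2, the only such solution is $k=0$. Thus the equilibrium quotas tend to $0$, and $y\to\mathbf 1$. For small $\kappa$ no rival has $k_t=q_t$, so $T$ cannot be nonempty. Again $p=P$, and also $y_s>P_s$ for all $s$.

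\medskip\noindent
\emph{Step 4: Classes improve.} In both cases $p=P$, so every student can afford her status quo program and is weakly better off. A student who changes schools must take a scholarship. Define entrants and leavers relative to the status quo. At each school $s$, entrants have $x_s\geq y_s$, and entrants and leavers have the same mass. Under neutrality no leaver has $x_s\geq y_s$, by the argument of Lemma~\ref{lem:offers}(c).

For $r\neq s$, consider the students with $(s,m)\succ(r,0)\succ(s,0)$ whose scores satisfy
\begin{equation}\label{eq:movers}
P_r<x_r<y_r,\qquad x_s>y_s,\qquad x_u<P_u\ \text{ for all }u\neq r,s.
\end{equation}
They all move from $r$ to $s$. By richness, every subset of this box with positive volume contains a positive mass of them.

We claim that $P_s<y_s<1$ for all $s$. For the initiator this follows from $0<\kappa<q_{s_0}$. A rival with $y_t=1$ would have no entrants, but by \eqref{eq:movers} it would lose a positive mass to the initiator. Under neutrality, a rival with $y_t=P_t$ would have no leavers, but it would gain a positive mass from the initiator. For small $\kappa$, Step 3 already excludes $y_t=P_t$. This proves the claim.

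Fix $s$ and write $\Delta(w)=N^k_s(w)-N_s^0(w)$. Let $w\in(P_s,y_s]$. Almost all entrants have $x_s>w$, so $\Delta(w)$ equals the mass of leavers with $x_s\leq w$. This mass is positive, by \eqref{eq:movers} with the roles of $r$ and $s$ exchanged.

Now let $w\in[y_s,1)$. By \eqref{eq:movers}, a positive mass of entrants has $x_s>w$. Under neutrality no leaver does, so $\Delta(w)>0$.

Under the assumptions of part 3, let $f\leq F$ and $f_{rs}\geq c>0$ for all $r\neq s$. For small $\kappa$ we have $y_r-P_r\geq(1-P_r)/2$ for all $r$. The entrants with $x_s>w$ then have mass at least $2\gamma(1-w)$, where
\[
\gamma=\frac c4\,\min_r(1-P_r)\prod_{u\in\Sc}P_u>0.
\]
A leaver takes a scholarship elsewhere, so she has $x_r\geq y_r$ for some $r\neq s$. The leavers with $x_s>w$ therefore have mass at most $F(1-w)\sum_{r\neq s}(1-y_r)$. For small $\kappa$, this is at most $\gamma(1-w)$. Hence $\Delta(w)\geq\gamma(1-w)>0$. Since $k_s\leq F(1-y_s)$, we also obtain $\Delta(y_s)\geq\theta k_s$ with $\theta=\gamma/F$.

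Finally, $\Delta(w)=0$ for $w\leq P_s$ and for $w=1$, so every class Gale-dominates the status quo.

\medskip\noindent
\emph{Step 5: No other profile protects all schools.} Suppose $k'_{s_0}=\kappa$ and $N^{k'}_s\geq N^0_s$ for all $s$. Then $N^{k'}_s(P_s)=q_s$. If $p_s(k')<P_s$, a positive mass of students with $x_s<P_s$ would also attend $s$, which is impossible. So $p(k')\geq P$, and $p(k')=P$ by Lemma~\ref{lem:clear}(b). Thus $k'$ satisfies \eqref{eq:nash}, and $k'=k$ by Step 2.
\end{proof}

\subsubsection*{Proof of Corollary~\ref{cor:sample}}
\begin{proof}
Almost surely, all scores at each school are distinct and below one. During DA, a student applies under $(s,0)$ only after being rejected under $(s,m)$. This happens only when the scholarship quota is full, and the quota then stays full. So the scholarship choice rule acts as two separate programs, with capacities equal to the quota and the remainder.

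There are fewer seats than students. Some student is therefore rejected everywhere, and all programs are full. Let $z^n$ list the lowest admitted score in each program, with threshold one for a scholarship quota of zero. By Step 4 above, $0<k_s<q_s$, so for large $n$ all other programs have positive capacity. Every student receives her best affordable program at $z^n$. Also $p^n\leq y^n$, because the students in a basic program were rejected for the scholarship.

For a given preference order, the students who take a given program at thresholds $z$ and have $x_s>w$ form a box of scores. By the multivariate Glivenko--Cantelli theorem, empirical frequencies of boxes converge uniformly, almost surely. Demand is continuous, so every limit point of $z^n$ clears $k$. Hence $z^n\to z(k)$ by Lemma~\ref{lem:clear}. It follows that the number of students at $s$ with $x_s>w$, divided by $n$, converges to $N_s^k(w)$ uniformly in $w$. The same argument applies without scholarships.

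On $[P_s,1]$, both $N^k_s$ and $N^0_s$ are continuous and decrease strictly from $q_s$ to $0$. The empirical quantiles therefore converge to their inverses, uniformly on $[\delta,q_s-\delta]$. By Theorem~\ref{thm:large}, the inverse of $N^k_s$ strictly exceeds that of $N_s^0$ on this compact interval, and so exceeds it by a positive margin.
\end{proof}

\subsection{Technical Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:offers}
In a finite market, let $B$ be any profile of lists.
\begin{enumerate}
\item[(a)] Each student's best option among her offers and $\emptyset$ is at least as good as $\mu_i$. In particular, every student matched under $\mu$ accepts an offer.
\item[(b)] $A_s(B)\setminus\mu_s\subseteq B_s$.
\item[(c)] If preferences are neutral, then $\mu_s\cap B_s\subseteq A_s(B)$.
\item[(d)] Adding one student to $B_s$ either leaves every set $A_t(B)$ unchanged, or adds that student to $A_s(B)$ and removes her from any other such set.
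\end{enumerate}
\end{lemma}
\begin{proof}
(a) A student in $\mu_s$ is qualified at $s$, so she is offered $(s,0)$ or the better contract $(s,m)$.

(b) Let $i\in Q_s\setminus B_s$ and $i\notin\mu_s$. Her offer $(s,0)$ is worse than $\mu_i$ by \eqref{eq:best}. By (a), she does not accept it.

(c) Let $i\in\mu_s\cap B_s$, and suppose she has an offer from $t\neq s$. Then $(s,0)\succ_i(t,0)$ by \eqref{eq:best}. Neutrality and monotonicity give $(s,m)\succ_i(t,m)\succ_i(t,0)$. Since also $(s,m)\succ_i\emptyset$, she accepts the offer of $s$.

(d) The only change is that this student's offer from $s$ improves.
\end{proof}

The remaining lemmas concern a rich large market. For a set $L$ of programs, let $D_L(z)$ be the mass of students who take a program in $L$ at $z$. It is continuous in $z$ because scores have a density.

\begin{lemma}\label{lem:compare}
Let $z=(p,y)$ and $z'=(p',y')$ be threshold vectors with all admission cutoffs positive, and suppose $L=\{a:z'_a<z_a\}$ is nonempty. Let
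\[
L\subseteq L^*\subseteq\{a:z'_a\leq z_a\}.
\]
Then $D_{L^*}(z')>D_{L^*}(z)$ if either
\begin{enumerate}
\item[(i)] $L$ contains a basic program, or
\item[(ii)] $L^*$ omits a basic program $(s,0)$ with $p_s<y_s$.
\end{enumerate}
In particular, $D_L(z')>D_L(z)$.
\end{lemma}
\begin{proof}
A student who takes a program in $L^*$ at $z$ can still afford it at $z'$. She keeps it or moves to a program that she could not afford before, which lies in $L$. It therefore suffices to find a positive mass of students who are outside $L^*$ at $z$ and in $L$ at $z'$. Below, each score $x_r$ that is not specified is taken to be less than $\min\{p_r,p'_r\}$.

Suppose $(s,0)\in L$. Students with $x_s\in(p'_s,p_s)$ are unmatched at $z$. At $z'$ they take a program of $s$ that they could not afford at $z$, so it lies in $L$.

Now suppose that (ii) holds and (i) fails. Then $p'\geq p$, and some $(t,m)$ lies in $L$. Students with $x_t\in(y'_t,y_t)$ can afford $(t,0)$ but not $(t,m)$ at $z$, and they can afford $(t,m)$ at $z'$. If $s=t$, they move from $(s,0)$ to $(t,m)$. If $s\neq t$, take those among them with $x_s\in(p_s,y_s)$ and $(t,m)\succ(s,0)\succ(t,0)$. At $z$ they take $(s,0)$. At $z'$ they take $(t,m)$ or a better program, and neither was affordable at $z$. Each of these sets of students has positive mass by richness.

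For the last claim, let $L^*=L$. If (i) fails, choose $(t,m)\in L$. Then $(t,0)\notin L$ and $p_t\leq p'_t\leq y'_t<y_t$, so (ii) holds.
\end{proof}

\begin{lemma}\label{lem:clear}
Every quota profile $k$ has a unique clearing vector $z(k)$. It is continuous in $k$, and $0<p_s(k)<1$ for all $s$. Moreover:
\begin{enumerate}
\item[(a)] $k_s=0$ if and only if $y_s(k)=1$, and $k_s=q_s$ if and only if $p_s(k)=y_s(k)$.
\item[(b)] If $p(k')\leq p(k)$, then $p(k')=p(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_a$ be the capacity of program $a$ under $k$, and temporarily drop the restriction $p\leq y$. Consider the map on $[0,1]^{2|\Sc|}$ that sends each $z_a$ to the projection of $z_a+D_{\{a\}}(z)-c_a$ onto $[0,1]$. It has a fixed point by Brouwer's theorem.

At the fixed point, $D_{\{a\}}\leq c_a$ if $z_a<1$, and $D_{\{a\}}=0\leq c_a$ if $z_a=1$. Total demand is therefore less than one. A zero threshold would give every student a program, so all thresholds are positive. Hence $D_{\{a\}}\geq c_a$ as well, and demand equals capacity. If $p_s>y_s$, replacing $p_s$ by $y_s$ changes no student's choice. So a clearing vector exists.

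At any clearing vector, $p_s>0$ because some students are unmatched, and $p_s<1$ because $q_s>0$. If two clearing vectors differed, Lemma~\ref{lem:compare} would give a set of programs with different demands at the two vectors, although its capacity is the same. This proves uniqueness. If $k^n\to k$, every limit point of $z(k^n)$ clears $k$, which proves continuity.

For (a), consider the students with $x_r<p_r$ for all $r\neq s$. A positive mass of them takes $(s,m)$ if $y_s<1$, and a positive mass takes $(s,0)$ if $p_s<y_s$. Conversely, $(s,m)$ has zero demand if $y_s=1$, and $(s,0)$ has zero demand if $p_s=y_s$.

For (b), the unmatched students are those with $x_s<p_s$ for all $s$, and their mass is $1-\sum_sq_s$ under every quota profile. Since $f>0$ almost everywhere, this mass is strictly increasing in each coordinate of $p$ when all coordinates are positive.
\end{proof}

\begin{lemma}\label{lem:own}
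Suppose $k_{s_0}<q_{s_0}$, and let $t\neq s_0$. Holding the other quotas fixed, $p_t(k)$ is strictly increasing in $k_t$.
\end{lemma}
\begin{proof}
Let $k'$ differ from $k$ only in that $k'_t>k_t$. Write $z=z(k)$ and $z'=z(k')$, and suppose for contradiction that $p'_t\leq p_t$.

Let $G=\{a:z'_a>z_a\}$. If $G$ is nonempty, Lemma~\ref{lem:compare} with $z$ and $z'$ exchanged gives $D_G(z)>D_G(z')$. The only program whose capacity falls from $k$ to $k'$ is $(t,0)$, and it is not in $G$. This is a contradiction, so $z'\leq z$.

By Lemma~\ref{lem:clear}(b), $p'=p$. Also $z'\neq z$, because the two vectors clear different quotas. Let $L^*$ be the set of all programs except $(s_0,0)$. It contains every program whose threshold falls, and $p_{s_0}<y_{s_0}$ by Lemma~\ref{lem:clear}(a). Lemma~\ref{lem:compare}(ii) gives $D_{L^*}(z')>D_{L^*}(z)$. But both demands equal $\sum_sq_s-(q_{s_0}-k_{s_0})$, a contradiction.
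\end{proof}

\end{appendices}
\end{document}
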